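# Which second order condition does the semismooth Newton method need? A converse theorem with applications to control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method for Tikhonov regularized problems with box constraints converges superlinearly under the no-gap second order condition and strict complementarity. We ask what the unmodified method needs when the first condition holds and the second one fails. Suppose that the measure is nonatomic and separable, and that near the solution the Hessians of the unregularized functional have finite-dimensional kernels. We prove that the Newton operators have uniformly bounded inverses near the solution if and only if the Hessian of the cost is positive definite on all directions that vanish on the strongly active set. If it is negative in one such direction, then every neighborhood of the solution contains points with a singular Newton operator, and the Newton steps from that neighborhood are unbounded. Both statements are false in finite dimension. We give sufficient conditions for the kernel assumption in elliptic, parabolic, and bilinear control problems. Finally, we construct a one-dimensional elliptic control problem with a unique stationary point and global quadratic growth for which, from suitable starting points, the iterates stay arbitrarily close to the solution without converging, or converge arbitrarily slowly.

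**Key words.** semismooth Newton method, optimal control, strong second order condition, lack of strict complementarity

**MSC codes.** 49K20, 49M15, 90C48

## 1. Introduction

Given a measure space $(X,\mathcal S,\mu)$ of finite positive measure, we consider the problem

$$\text{(P)}\qquad \min_{\alpha\le u\le\beta\ \text{a.e.}} J(u):=\mathcal J(u)+\frac\kappa2\|u\|_{L^2(X)}^2 .$$

Here $\kappa>0$, $-\infty\le\alpha<\beta\le+\infty$, and $\mathcal J$ is of class $C^2$ in an open subset of $L^p(X)$, $2\le p<\infty$. Casas [2] proved that the semismooth Newton method converges superlinearly to a local minimizer $\bar u$ satisfying the no-gap second order condition and strict complementarity; see [3, 4] for particular control problems. Earlier results dealt with convex problems [8] or required stronger second order conditions [10], [14, Chapter 10].

As noted in [2, Remark 2.8], the proof uses only one consequence of those two assumptions. It amounts to the positivity of $J''(\bar u)$ on the space $E^0_{\bar u}$ of directions that vanish on the strongly active set. Without strict complementarity this is much more than optimality requires. Is it needed by the algorithm, or only by the proof?

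Finite-dimensional theory suggests that it is needed only by the proof. There, the strong condition corresponds to the nonsingularity of the whole Clarke Jacobian [13]. The Newton equation involves just finitely many principal submatrices of the Hessian, and their nonsingularity suffices for superlinear convergence [11], even if some of them are indefinite. For convex semidefinite programs, the nonsingularity of smaller families of Jacobians is characterized in [6, 7]. We are not aware of a converse to the convergence theorem for nonconvex problems in function spaces.

We show that the answer changes on a nonatomic space. Under the no-gap condition and the kernel hypothesis (N) below, positivity of $J''(\bar u)$ on $E^0_{\bar u}$ is equivalent to the uniform invertibility of the Newton operators. Nonnegativity on $E^0_{\bar u}$ is necessary for the method to be well defined near $\bar u$, and also for its steps to be bounded. So the method has its own pair of no-gap conditions, posed on $E^0_{\bar u}$ instead of the critical cone. In the remaining semidefinite case, both convergence and breakdown occur.

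An example then shows that the failure can be severe even when every subproblem is strictly convex: the errors can follow any prescribed sequence of scales. We also find that the compactness and smoothing hypotheses imposed on the Hessian in [2, 5] can be dropped for $p<\infty$. Our negative results concern the unmodified iteration. Other methods, such as SQP in finite dimension [1], need less.

Section 2 contains the abstract results. In section 3 we apply them to the three control problems of [2] and state the example, whose proof is given in the appendix.

## 2. Local convergence of the semismooth Newton method for (P)

We first study the second derivative of $J$. Then we prove the sufficient condition for convergence, and finally its converse.

### 2.1. Analysis of (P)

We write $\|\cdot\|_q$ for the norm of $L^q(X)$ and $B_\rho(u)$ for open balls of $L^p(X)$. The space of functions of $L^q(X)$ vanishing outside $E$ is denoted by $L^q(E)$, and $P$ is the pointwise projection onto $[\alpha,\beta]$. The functional $\mathcal J$ is defined in an open set $\mathcal A\subset L^p(X)$ containing the admissible controls. Throughout, we assume the first hypothesis of [2].

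**(H1)** There is a $C^1$ mapping $\Phi:\mathcal A\to L^\infty(X)$ with $\mathcal J'(u)v=\int_X\Phi(u)v\,d\mu$ for all $u\in\mathcal A$ and $v\in L^p(X)$.

We set

$$w(u)=-\tfrac1\kappa\Phi(u),\qquad T_u=w'(u),\qquad \mathcal F(u)=u-Pw(u).$$

The first order optimality condition is $\mathcal F(u)=0$, and

$$J''(u)(v,h)=\kappa\int_X(v-T_uv)h\,d\mu. \tag{2.1}$$

Hence $T_u$ is symmetric: $\int_X hT_uv\,d\mu=\int_X vT_uh\,d\mu$.

We will use the following fact twice. In a closed separable subspace $Y\subset L^\infty(X)$, representatives can be chosen so that

$$y\mapsto y(x)\ \text{ is linear and }\ |y(x)|\le\|y\|_\infty\quad\text{for every }x\in X. \tag{2.2}$$

Indeed, on a countable dense $\mathbb Q$-subspace this is achieved by a modification on a single null set, and the choice extends by uniform convergence.

**Lemma 2.1.** *Let $S\in\mathcal L(L^p(X),L^\infty(X))$ be symmetric, with norm $\|S\|$. Then $S$ extends to $L^1(X)$, and the following hold.*

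(i) *$\|Sv\|_r\le2\|S\|\|v\|_q$ if $1\le q\le p$ and $\frac1r=\frac1q-\frac1p$.*

(ii) *$S$ is a compact operator in $L^p(X)$ and in $L^2(X)$.*

(iii) *If $v\in L^2(X)$, $h\in L^p(X)$, and $v=\chi_ESv+h$, then $\|v\|_p\le C(\|v\|_2+\|h\|_p)$. The constant depends only on $p$, $\mu(X)$, and a bound for $\|S\|$.*

*Proof.* Symmetry and duality give $\|Sv\|_{p'}\le\|S\|\|v\|_1$. This defines the extension, and (i) follows from the Riesz–Thorin theorem.

Let $v_k\rightharpoonup0$ in $L^p(X)$. Then $Sv_k\rightharpoonup0$ in the closed span of $\{Sv_k\}$ in $L^\infty(X)$. By (2.2), $Sv_k\to0$ pointwise and boundedly. Thus $S:L^p(X)\to L^r(X)$ is compact for all $r<\infty$, which is a classical fact. Taking adjoints, $S:L^2(X)\to L^{p'}(X)$ is compact. By (i), $S$ is also bounded from $L^2(X)$ into some $L^r(X)$ with $r>2$, and Hölder's inequality gives (ii).

In (iii), a bound for $\|v\|_q$ yields by (i) a bound for $\|v\|_{\tilde q}$, where $\frac1{\tilde q}=\max\{\frac1q-\frac1p,\frac1p\}$. Finitely many steps lead from $2$ to $p$. ∎

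*Remark* 2.2. Applying the lemma to $T_u$ and to $T_u-T_{u'}$, we see that (H1) implies [5, Assumptions 2.2 and 2.3] for every $p<\infty$. It also implies hypothesis (H2) of [2] if $p<4$. We will need neither that hypothesis nor finite bounds $\alpha,\beta$.

Formula (2.1) now makes sense in $L^2(X)$. For $S$ as in the lemma and measurable $E$, put

$$\Lambda(S,E)=\sup\Big\{\int_X vSv\,d\mu:\ v\in L^2(E),\ \|v\|_2\le1\Big\}.$$

This number increases with $E$. When positive, it is the largest eigenvalue of the compact self-adjoint operator $\chi_ES\chi_E$. Therefore $J''(u)$ is positive definite on $L^2(E)$ if and only if $\Lambda(T_u,E)<1$, and positive semidefinite if and only if $\Lambda(T_u,E)\le1$. Lemma 2.1(i) gives $\|\chi_DSv\|_2\le2\mu(D)^{1/p}\|S\|\|v\|_2$, whence

$$|\Lambda(S,E)-\Lambda(S',E')|\le4\mu(E\triangle E')^{1/p}\|S\|+2\mu(X)^{1/p}\|S-S'\|. \tag{2.3}$$

From now on $\bar u$ is a zero of $\mathcal F$, $\bar w=w(\bar u)$, and $T=T_{\bar u}$. We define

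$$\mathbb I=\{\alpha<\bar w<\beta\},\qquad X_\tau=\{\operatorname{dist}(\bar w,\{\alpha,\beta\})\le\tau\},\qquad\mathbb B=X_0 .$$

Strict complementarity means that $\mu(\mathbb B)=0$. In any case,

$$\mu(X_\tau\setminus\mathbb B)\to0\quad\text{as }\tau\to0. \tag{2.4}$$

We have $E^0_{\bar u}=L^2(\mathbb I\cup\mathbb B)$. The critical cone $C_{\bar u}$ consists of the $v\in E^0_{\bar u}$ with $v\ge0$ where $\bar w=\alpha$ and $v\le0$ where $\bar w=\beta$. We set

$$\lambda_0=\Lambda(T,\mathbb I),\qquad\lambda_1=\Lambda(T,\mathbb I\cup\mathbb B).$$

The *strong second order condition* is

$$J''(\bar u)v^2>0\quad\forall v\in E^0_{\bar u}\setminus\{0\}, \tag{2.5}$$

that is, $\lambda_1<1$. By (2.3) and (2.4), it holds if and only if $\Lambda(T,\mathbb I\cup X_\tau)<1$ for some $\tau>0$, which is the coercivity condition [2, (2.10)].

The converse theorem requires two more hypotheses.

**(S)** $J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$.

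**(N)** The measure $\mu$ has no atoms and $L^p(X)$ is separable. There are $\tau_0,\rho_0>0$ such that $\{v\in L^\infty(X_{\tau_0}):\Phi'(u)v=0\}$ is finite dimensional for every $u\in B_{\rho_0}(\bar u)\subset\mathcal A$.

Hypothesis (S) is the no-gap condition. It implies $\lambda_0<1$, because $L^2(\mathbb I)\subset C_{\bar u}$. Under (N), we reduce $\rho_0$ so that $\|w(u)-\bar w\|_\infty\le\tau_0$ in $B_{\rho_0}(\bar u)$.

### 2.2. The method and a sufficient condition

For $u\in\mathcal A$, let $\chi_u$ be the characteristic function of $\mathbb I_u=\{\alpha<w(u)<\beta\}$, and put

$$M_u=I-\chi_uT_u\in\mathcal L(L^p(X)),\qquad\lambda(u)=\Lambda(T_u,\mathbb I_u).$$

A *successor* of $u$ is a solution $u^+\in L^p(X)$ of the Newton equation

$$M_u(u^+-u)=-\mathcal F(u). \tag{2.6}$$

The method is $u_{j+1}=u_j^+$. With $h=-\mathcal F(u)$, Algorithm 2 of [2] sets $u^+-u=h$ outside $\mathbb I_u$ and obtains the remaining part of the step from

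$$(Q_u)\qquad\min_{v\in L^2(\mathbb I_u)}\ \frac1{2\kappa}J''(u)v^2-\int_X\big(h+T_u((1-\chi_u)h)\big)v\,d\mu .$$

This problem is strictly convex and coercive if $\lambda(u)<1$, and it is unbounded below if $\lambda(u)>1$. Equation (2.6) may be uniquely solvable in the latter case too. It is equivalent to

$$M_u(u^+-\bar u)=r(u):=Pw(u)-P\bar w-\chi_uT_u(u-\bar u). \tag{2.7}$$

**Lemma 2.3.** *If $\lambda(u)<1$, then $M_u$ is invertible and $\|M_u^{-1}\|\le C/(1-\lambda(u))$, with $C$ locally uniform in $u$. If $\lambda(u)>0$, then $1-\lambda(u)$ is an eigenvalue of $M_u$.*

*Proof.* Writing $v=h+q$, the equation $M_uv=h$ becomes $(I-\chi_uT_u\chi_u)q=\chi_uT_uh$. If $\lambda(u)<1$, it has a unique solution in $L^2(X)$, and $\|q\|_2\le\|T_uh\|_2/(1-\lambda(u))$. Lemma 2.1(iii) gives the estimate in $L^p(X)$.

If $\lambda(u)>0$, there is $z\in L^2(\mathbb I_u)\setminus\{0\}$ with $\chi_uT_uz=\lambda(u)z$. By Lemma 2.1(iii) with $S=T_u/\lambda(u)$, we have $z\in L^p(X)$. ∎

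The next result is [2, Corollary 2.7 and Remark 2.8] under (H1) alone.

**Theorem 2.4.** *If (2.5) holds, then in some ball around $\bar u$ the problems $(Q_u)$ are strictly convex and the inverses $M_u^{-1}$ exist and are uniformly bounded. The method converges superlinearly to $\bar u$ in $L^p(X)$ from every sufficiently close starting point.*

*Proof.* Let $\tau=\|w(u)-\bar w\|_\infty=O(\|u-\bar u\|_p)$. Then

$$\mathbb I_u\triangle\mathbb I\subset X_\tau. \tag{2.8}$$

With (2.3) and (2.4), this gives $\limsup_{u\to\bar u}\lambda(u)\le\lambda_1<1$, and Lemma 2.3 proves the first assertion.

If $\tau<\beta-\alpha$, the function $Pw(u)-P\bar w-\chi_u(w(u)-\bar w)$ is bounded by $\tau$ and vanishes outside $X_\tau\setminus\mathbb B$. Since $w$ is of class $C^1$, (2.4) yields $\|r(u)\|_p=o(\|u-\bar u\|_p)$. The convergence follows from (2.7). ∎

### 2.3. The converse

We call $u$ *regular* if $\mu(\{w(u)\in\{\alpha,\beta\}\})=0$. At such a point the generalized derivative $\partial\mathcal F(u)$ of [2] reduces to $\{M_u\}$. A failure at a regular point therefore cannot be repaired by selecting another element of $\partial\mathcal F(u)$.

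**Lemma 2.5.** *Let $u_*$ be regular. Then $u\mapsto\lambda(u)$ and $u\mapsto M_u$ are continuous at $u_*$. If $M_{u_*}$ is invertible, then $u\mapsto u^+$ is defined near $u_*$ and continuous at $u_*$. If $u_*$ has no successor, then $\|u_k^+\|_p\to\infty$ whenever $u_k\to u_*$ and $u_k^+$ is a successor of $u_k$.*

*Proof.* As in (2.8), regularity gives $\mu(\mathbb I_u\triangle\mathbb I_{u_*})\to0$ as $u\to u_*$. The continuity statements follow from (2.3) and from

$$\|M_u-M_{u_*}\|\le\mu(\mathbb I_u\triangle\mathbb I_{u_*})^{1/p}\|T_{u_*}\|+\mu(X)^{1/p}\|T_u-T_{u_*}\|.$$

The range of $M_{u_*}$ is closed by Lemma 2.1(ii). If it does not contain $\mathcal F(u_*)$, some $\zeta\in L^{p'}(X)$ annihilates it and satisfies $\int_X\zeta\mathcal F(u_*)\,d\mu=1$. Then

$$\int_X\zeta\,(M_{u_*}-M_{u_k})(u_k^+-u_k)\,d\mu=\int_X\zeta\mathcal F(u_k)\,d\mu\to1,$$

which forces $\|u_k^+\|_p\to\infty$. ∎

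Next we show that both $\lambda_0$ and $\lambda_1$ are almost attained near $\bar u$.

**Lemma 2.6.** *Assume* (N). *For every $\varepsilon>0$ there are $v\in L^p(X)$ with $\|v\|_p<\varepsilon$ and $\delta>0$ such that*

$$|\lambda(\bar u-v+a)-\lambda_0|<\varepsilon\quad\text{and}\quad|\lambda(\bar u+v+a)-\lambda_1|<\varepsilon\qquad\text{if }\|a\|_p<\delta .$$

*Proof.* The space $K=\{h\in L^\infty(\mathbb B):Th=0\}$ is finite dimensional. By symmetry, it is the annihilator of $\{\chi_{\mathbb B}Tv:v\in L^p(X)\}\subset L^1(\mathbb B)$. Hence the closure of the latter space contains every $g\in L^1(\mathbb B)$ orthogonal to $K$.

Fix $\eta>0$. There is $D\subset\mathbb B$ with $\mu(D)<\eta$ on which no nonzero element of $K$ vanishes identically. To find it, start with the empty set. As long as some nonzero $h\in K$ vanishes on $D$, add to $D$ a subset of $\{h\ne0\}$ of small positive measure. This stops after at most $\dim K$ steps.

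Let $\sigma=\chi_{\{\bar w=\alpha\}}-\chi_{\{\bar w=\beta\}}$. Since $\int_Dhh'\,d\mu$ is a scalar product on $K$, there is $h\in K$ such that $g=\sigma+\chi_Dh$ is orthogonal to $K$. Approximating $g$ in $L^1(\mathbb B)$, we obtain $v_0\in L^p(X)$ and a set $D'$ with

$$\mu(D')<2\eta,\qquad\sigma Tv_0>\tfrac12\ \text{ in }\mathbb B\setminus D'.$$

Let $u_\pm=\bar u\pm tv_0+a$ with $\|a\|_p<t^2$. Then $w(u_\pm)=\bar w\pm tTv_0+o(t)$ in $L^\infty(X)$, uniformly in $a$. For small $t>0$, the set $\mathbb B\setminus D'$ is thus contained in $\mathbb I_{u_+}$ and disjoint from $\mathbb I_{u_-}$. By (2.8) and (2.4), both $\mathbb I_{u_-}\triangle\mathbb I$ and $\mathbb I_{u_+}\triangle(\mathbb I\cup\mathbb B)$ have measure less than $3\eta$ if $t$ is small. We conclude by (2.3), choosing first $\eta$ and then $t$, with $v=tv_0$ and $\delta=t^2$. ∎

In finite dimension, $\lambda$ can pass from $\lambda_0$ to $\lambda_1$ by jumps, because the nonregular points form walls. Under (N) these points can be avoided along a whole segment.

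**Lemma 2.7.** *Assume* (N). *Let $v\in L^p(X)$ and $0<\delta<\rho_0-\|v\|_p$. There is $a$ with $\|a\|_p<\delta$ such that $\bar u+sv+a$ is regular for every $s\in[-1,1]$.*

*Proof.* Take a sequence $\{v_i\}$ with dense span in $L^p(X)$ and $\sum_i\|v_i\|_p<\delta$. Endow $(-1,1)^{\mathbb N}$ with the product of the uniform probabilities, and put

$$u(s,t)=\bar u+sv+\sum_it_iv_i,\qquad W(s,t,x)=w(u(s,t))(x).$$

We use the representatives (2.2) in the closed span of $w(\mathcal A)$, which is separable and contains the ranges of all $T_u$. Then $W$ is of class $C^1$ in any finite number of the variables $s,t_1,t_2,\dots$, with $\partial_{t_i}W=(T_{u(s,t)}v_i)(x)$. Both $W$ and $\partial_{t_i}W$ are continuous in $(s,t)$ and measurable in $x$.

*Step* 1. *A null set.* Fix a finite $\gamma\in\{\alpha,\beta\}$ and indices $i<j$. Omitting the arguments $(s,t)$, let

$$\Delta_{ij}(x,x')=\partial_{t_i}W(x)\,\partial_{t_j}W(x')-\partial_{t_j}W(x)\,\partial_{t_i}W(x').$$

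Let $Z^\gamma_{ij}$ be the set of triples $(t,x,x')$ for which some $s\in[-1,1]$ satisfies

$$W(x)=W(x')=\gamma,\qquad\Delta_{ij}(x,x')\ne0. \tag{2.9}$$

This set is measurable, being the union over $k\ge1$ of the zero sets of

$$\min_{|s|\le1}\Big(|W(x)-\gamma|+|W(x')-\gamma|+\max\{0,\tfrac1k-|\Delta_{ij}(x,x')|\}\Big).$$

Fix $x$, $x'$, and all $t_l$ with $l\ne i,j$. By the implicit function theorem, the solutions $(s,t_i,t_j)$ of (2.9) lie on countably many graphs of $C^1$ functions $s\mapsto(t_i,t_j)$. So the corresponding section of $Z^\gamma_{ij}$ is contained in countably many $C^1$ curves of the plane. By Tonelli's theorem, $Z^\gamma_{ij}$ is a null set. Consequently, we can fix $t$ such that the $t$-sections of all the sets $Z^\gamma_{ij}$ are null in $X\times X$.

*Step* 2. *Regularity.* Suppose that $E=\{W(s,t,\cdot)=\gamma\}$ has positive measure for some $s$ and $\gamma$, and write $u=u(s,t)$. Then $E\subset X_{\tau_0}$ up to a null set, and $\Delta_{ij}=0$ a.e. in $E\times E$ for all $i<j$. The integral of $\Delta_{ij}^2$ over $E\times E$ is twice the Gram determinant of $\chi_ET_uv_i$ and $\chi_ET_uv_j$. Hence the functions $\chi_ET_uv_i$ span a space of dimension at most one.

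Every $h\in L^\infty(E)$ orthogonal to this space satisfies $\int_Xv_iT_uh\,d\mu=0$ for all $i$, so that $T_uh=0$. Since $\mu$ has no atoms, these $h$ form an infinite-dimensional space. This contradicts (N). Thus $a=\sum_it_iv_i$ has the required property. ∎

**Theorem 2.8.** *Assume* (H1), (S), *and* (N), *and let $J''(\bar u)v^2<0$ for some $v\in E^0_{\bar u}$. Then every ball $B_\rho(\bar u)\subset\mathcal A$ contains a nonempty open set on which $(Q_u)$ is unbounded below. It also contains a regular point $u_*$ at which $M_{u_*}$ is not injective, and one of the following holds.*

(a) *The point $u_*$ has no successor. For every $R>0$ there is a nonempty open subset of $B_\rho(\bar u)$ on which $(Q_u)$ is strictly convex and $\|u^+-\bar u\|_p>R$.*

(b) *The successors of $u_*$ contain a straight line.*

*In both cases, the successors of the points of $B_\rho(\bar u)$ form an unbounded set.*

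*Proof.* We have $\lambda_0<1<\lambda_1$. Lemmas 2.6 and 2.7 provide a segment $u(s)=\bar u+sv+a$, $|s|\le1$, of regular points of $B_\rho(\bar u)$ with $\lambda(u(-1))<1<\lambda(u(1))$. By Lemma 2.5, $\lambda>1$ in a neighborhood of $u(1)$, which is the first assertion.

The function $s\mapsto\lambda(u(s))$ is continuous. Let $s_*$ be the first parameter at which it equals $1$, and set $u_*=u(s_*)$. By Lemma 2.3, $M_{u_*}$ is not injective. If $u_*$ has a successor, we obtain (b).

Otherwise, Lemmas 2.3 and 2.5 show that $u(s)^+$ is uniquely defined for $s<s_*$ and that $\|u(s)^+\|_p\to\infty$ as $s\uparrow s_*$. For $s$ close to $s_*$, the inequalities $\lambda(u)<1$ and $\|u^+-\bar u\|_p>R$ hold at $u=u(s)$. They persist in a neighborhood of this regular point, which gives (a). ∎

**Corollary 2.9.** *Assume* (H1), (S), *and* (N).

(i) *The inverses $M_u^{-1}$ exist and are uniformly bounded in some ball around $\bar u$ if and only if (2.5) holds.*

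(ii) *Suppose that every point of some ball around $\bar u$ has a unique successor, or that the successors of its points form a bounded set. Then $J''(\bar u)v^2\ge0$ for all $v\in E^0_{\bar u}$.*

*Proof.* By Theorems 2.4 and 2.8, only the case $\lambda_1=1$ of (i) remains. In that case, Lemma 2.6 gives $u_k\to\bar u$ with $\lambda(u_k)\to1$. By Lemma 2.3, $M_{u_k}$ has an eigenvalue tending to zero. ∎

*Remark* 2.10. In the following examples, $\kappa=1$, $\alpha=0$, $\beta=\infty$, $\bar u=0$, and $\mathcal J$ is a quadratic form. Then $\mathcal F(u)=M_uu$, so $u^+=0$ whenever $M_u$ is invertible.

i) Let $X$ consist of two atoms of unit mass, and let $\mathcal J(u)=2u_1u_2$. Then (S) holds and $J''$ is indefinite on $E^0_{\bar u}$. However, the four possible matrices $M_u$ are invertible, so (2.6) gives the solution in one step. The same is true for $X=(0,2)$ and $\mathcal J(u)=2\int_0^1u\int_1^2u$. Thus neither the absence of atoms nor the kernel condition can be removed from (N).

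ii) The inequality in Corollary 2.9(ii) cannot be made strict. Let $X=(0,\pi)$, $p=2$, and $\mathcal J(u)=-\frac12\int_XuTu$, where $T\cos kx=k^{-2}\cos kx$ for $k\ge1$ and $T1=c\in\{0,\frac12\}$. Then $J''\ge0$, and it vanishes only at the multiples of $\cos x$. Hence (S) and (N) hold, and $\lambda_1=1$. If $c=0$, then $Tu$ has mean zero, so $\mathbb I_u$ never has full measure. Therefore $\lambda(u)<1$, and the method always ends in one step. If $c=\frac12$, then $M_u$ is singular at every positive constant $u$.

## 3. Application to some control problems

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ be uniformly elliptic with bounded coefficients. The functional $\mathcal J(u)$ is the integral of $L(\cdot,y_u)$, where $y_u$ is the state. We keep the assumptions (A1)–(A6) of [2, section 3] on the data. Hypothesis (H1) and the formulas for the derivatives quoted below are established there. With $\varphi_u$ the adjoint state, the function

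$$R_u=\partial_y^2L(\cdot,y_u)-\varphi_u\,\partial_y^2f(\cdot,y_u)$$

depends continuously on $u$ in the $L^\infty$ norm. To apply Theorem 2.8 and Corollary 2.9 at a point satisfying (S), we only have to check the kernel condition in (N).

### 3.1. Semilinear elliptic and parabolic problems with distributed control

In the elliptic case, $X\subset\Omega$ is the control region and

$$Ay+f(x,y)=\chi_Xu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$

We have $\Phi(u)=\varphi_u|_X$ and $\Phi'(u)v=\eta|_X$, where

$$Az+\partial_yf(\cdot,y_u)z=\chi_Xv,\qquad A^*\eta+\partial_yf(\cdot,y_u)\eta=R_uz, \tag{3.1}$$

with homogeneous boundary conditions. In the parabolic case, $X$ is a space-time cylinder, and the terms $\partial_ty$, $\partial_tz$, and $-\partial_t\eta$ are added to the respective equations.

**Proposition 3.1.** *Let the coefficients $a_{ij}$ be Lipschitz, and let $|R_{\bar u}|\ge c$ a.e. in $X_{\tau_0}$ for some $c,\tau_0>0$. Then* (N) *holds in both cases.*

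*Proof.* For $u$ near $\bar u$ we have $R_u\ne0$ a.e. in $X_{\tau_0}$. Let $v\in L^\infty(X_{\tau_0})$ and $\Phi'(u)v=0$. By interior regularity, the second spatial derivatives of $z$ and $\eta$ are locally square integrable, and so are their time derivatives in the parabolic case. All these derivatives vanish a.e. on the zero set of the corresponding function. Since $\eta=0$ in $X$, the second equation of (3.1) gives $z=0$ a.e. in $X_{\tau_0}$. The first equation then gives $v=0$. ∎

For the tracking functional $L=\frac12(y-y_d)^2$, the condition on $R_{\bar u}$ holds if $\kappa|\gamma|\,\|\partial_y^2f(\cdot,y_{\bar u})\|_\infty<1$ for each finite $\gamma\in\{\alpha,\beta\}$. In particular, it always holds for the constraint $u\ge0$.

### 3.2. A bilinear problem with boundary control

Now $X=\Gamma$, with $p=2$ if $n=2$ and $p>2$ if $n=3$. The state equation is

$$Ay+f(x,y)=0\ \text{ in }\Omega,\qquad\partial_{n_A}y+uy=g\ \text{ on }\Gamma .$$

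Here $w(u)=y_u\varphi_u/\kappa$. Let $a_u$ be the bilinear form on $H^1(\Omega)$ of $A+\partial_yf(\cdot,y_u)$ with Robin coefficient $u$. Then

$$\mathcal J''(u)v^2=\int_\Omega R_uz^2-2\int_\Gamma v\varphi_uz,\qquad\text{where }a_u(z,\phi)=-\int_\Gamma vy_u\phi\quad\forall\phi\in H^1(\Omega). \tag{3.2}$$

**Proposition 3.2.** *Let $\alpha>0$. Suppose that, for every $u$ near $\bar u$, the functions $y_u$ and $\varphi_u$ belong to $W^{1,r}(\Omega)$ for some $r>n$. Then* (N) *holds.*

*Proof.* Take $\tau_0=\alpha/4$. For $u$ near $\bar u$ we have $y_u\varphi_u\ge\kappa\alpha/2$ in $X_{\tau_0}$. Hence $|y_u|,|\varphi_u|\ge\varepsilon$ there, for some $\varepsilon>0$. The function

$$m=\frac{\max\{|\varphi_u|,\varepsilon\}}{\max\{|y_u|,\varepsilon\}}\in W^{1,r}(\Omega)$$

is bounded below by a positive constant, and $my_u=\varphi_u$ in $X_{\tau_0}$.

Let $v\in L^\infty(X_{\tau_0})$ and $\Phi'(u)v=0$. Then (3.2) gives $2a_u(z,mz)=-\int_\Omega R_uz^2$. Ellipticity and the inequalities of Hölder and Young lead to

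$$\|z\|_{H^1(\Omega)}\le C\big(\|z\|_{L^{2r/(r-2)}(\Omega)}+\|z\|_{L^{2p'}(\Gamma)}\big),$$

with $C$ independent of $v$. The embedding and the trace operator on the right-hand side are compact, so these functions $z$ form a finite-dimensional space. Finally, $z=0$ implies $vy_u=0$, and hence $v=0$. ∎

### 3.3. An elliptic problem with prescribed error sequences

In the following example alternative (a) of Theorem 2.8 occurs, and the iteration can return near the singular points indefinitely. For a small $\ell>0$, let $X=\omega$ be the union of

$$\omega_1=(-7\ell,-6\ell),\quad\omega_2=(-5\ell,-\ell),\quad\omega_3=(\ell,5\ell),\quad\omega_4=(6\ell,7\ell).$$

With $\nu=6/(7\ell)$, we consider

$$\text{(E)}\qquad\min_{0\le u\le1}\ \int_{-1}^1\Big(gy_u-\frac\nu2y_u^2\Big)dx+\frac12\int_\omega u^2dx,\qquad -y_u''=\chi_\omega u,\quad y_u(\pm1)=0 .$$

To define $g$, put

$$\phi_1(t)=t^{\,6+\sin\log\log(1/t)},\qquad\phi_4(t)=t^6,\qquad d(x)=\phi_i(x-\inf\omega_i)\ \text{ in }\omega_i,\ i=1,4 .$$

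Both $\phi_i$ extend to $C^2$ functions on $[0,\ell]$. Choose $\bar w\in C^2[-1,1]$ with $\bar w(\pm1)=0$ and

$$\bar w=1+d\ \text{ in }\omega_1,\qquad\bar w=0\ \text{ in }\omega_2,\qquad\bar w=1\ \text{ in }\omega_3,\qquad\bar w=d\ \text{ in }\omega_4 .$$

Set $\bar u=P\bar w|_\omega$ and $g=\bar w''+\nu y_{\bar u}$. The adjoint state of $\bar u$ is then $-\bar w$, so $\mathcal F(\bar u)=0$, $\mathbb I=\omega_4$, and $\mathbb B=\omega_2\cup\omega_3$.

**Theorem 3.3.** *For $\ell$ small enough, problem* (E) *has the following properties.*

(i) *The control $\bar u$ is the only zero of $\mathcal F$. It satisfies* (S), *and $J(u)\ge J(\bar u)+\frac1{35}\|u-\bar u\|_2^2$ for all admissible $u$.*

(ii) *There are numbers $b_1>a_1>b_2>a_2>\dots$ tending to $0$ and a constant $C$ with the following property. For every sequence $\{m_j\}_{j\ge0}$ of positive integers, there is a number $s>0$ such that the method started at $u_0=\bar u-s$ is well defined, all $u_j$ are regular, all $(Q_{u_j})$ are strictly convex, and, for all $j\ge0$,*

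$$a_{m_j}\le\|u_{2j}-\bar u\|_1\le b_{m_j},\qquad\max_{i=1,2}\|u_{2j+i}-\bar u\|_\infty\le C(b_{m_j}+b_{m_{j+1}}).$$

The proof is in Appendix A. If $m_j$ alternates between two large values, the iterates remain in an arbitrarily small $L^\infty$ ball around $\bar u$ and do not converge. Given $\varepsilon_j\to0$, we may instead let $m_j\to\infty$ so slowly that $a_{m_j}\ge\varepsilon_j$ for large $j$. Then $u_j\to\bar u$ uniformly, but $\|u_{2j}-\bar u\|_1\ge\varepsilon_j$ for large $j$.

We do not claim that these starting points are typical. Remark A.1 gives a variant in which convergence to $\bar u$ fails on open sets.

## Appendix A. Proof of Theorem 3.3

It is classical that poles of a Newton map generate symbolic dynamics [12], and we use a path-crossing argument of the kind employed for topological horseshoes [9]. In (E), the poles accumulate at the minimizer itself.

*Step* 1. *The operator $T$ and the choice of $\ell$.* Let $G$ be the Dirichlet Green function of $-d^2/dx^2$ on $(-1,1)$, and let $k(x,\xi)=\int_{-1}^1G(x,t)G(t,\xi)\,dt$. Then $T_u=T$ for all $u$, where

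$$(Tv)(x)=\nu\int_\omega k(x,\xi)v(\xi)\,d\xi .$$

The operator $T$ is positive semidefinite. We regard $Tv$ as an element of $H^4(-1,1)$, so that $(Tv)''''=\nu\chi_\omega v$.

The kernel $k$ is symmetric and of class $C^2$, with $\partial_x^2k=-G$. We have $G(0,t)=\frac12(1-|t|)$ and $\partial_xG(0,t)=\operatorname{sign}(t)G(0,t)$. Hence, at the origin,

$$k=\partial_x\partial_\xi k=\tfrac16,\qquad\nabla k=0,\qquad\partial_x^2k=-\tfrac12 .$$

Let $H=[-13\ell,13\ell]$. Uniformly in $H\times H$, as $\ell\to0$,

$$6k=1+O(\ell^2),\qquad6\,\partial_xk=\xi-3x+o(\ell). \tag{A.1}$$

We take $\ell$ so small that $d\le\frac14$ and

$$\frac{0.9}{7\ell}\le\nu k\le\frac{1.1}{7\ell}\quad\text{in }H\times H. \tag{A.2}$$

It follows that, for $E\subset\omega$,

$$\Lambda(T,E)\le\tfrac{33}{35}\ \text{ if }|E|\le6\ell,\qquad\Lambda(T,E)\ge\tfrac{36}{35}\ \text{ if }|E|\ge8\ell. \tag{A.3}$$

We claim that the following also holds for small $\ell$.

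**(M)** Let $v=\chi_ETv+r$, where $r\ne0$ and $\xi\,r(\xi)\le-6\ell|r(\xi)|$ a.e. If $Tv$ has a zero in $H$, then $(Tv)'<0$ in $H$.

Normalize $\|v\|_1=1$ and put $V=\int_\omega v$. By (A.1), $7\ell\,Tv=V+O(\ell^2)$ in $H$. A zero of $Tv$ thus implies $V=O(\ell^2)$ and $\|v-r\|_1\le\|Tv\|_1=O(\ell^2)$. Using (A.1) again, for $x\in H$ we get

$$7\ell\,(Tv)'(x)=\int_\omega\xi v(\xi)\,d\xi-3xV+o(\ell)\le-6\ell+o(\ell).$$

The remainders do not depend on $v$, $r$, or $E$, which proves (M). From now on $\ell$ is fixed, and constants may depend on it.

*Step* 2. *Proof of* (i). Let $v\ge0$ in $\omega_2$ and $v\le0$ in $\omega_3$. The positive and negative parts of $v$ are each supported in a set of measure at most $6\ell$. Since $k>0$, (A.3) gives $\int_\omega vTv\le\frac{33}{35}\|v\|_2^2$, that is, $J''v^2\ge\frac2{35}\|v\|_2^2$.

This applies to every $v\in C_{\bar u}$ and to $v=u-\bar u$ for admissible $u$. It proves (S) and, since $J'(\bar u)(u-\bar u)\ge0$, the growth estimate. If $\mathcal F(u)=0$, adding the variational inequalities for $u$ and $\bar u$ gives $J''(u-\bar u)^2\le0$, so $u=\bar u$.

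*Step* 3. *The Newton step.* Put $e_u=T(u-\bar u)$, so that $w(u)=\bar w+e_u$. Call $u$ *close* if $|e_u|<\frac14$ in $H$. For close $u$, the residual in (2.7) is $r(u)=r_1-r_4$, where

$$r_1=d\,\chi_{\{x\in\omega_1:\ d<-e_u\}},\qquad r_4=d\,\chi_{\{x\in\omega_4:\ d\le-e_u\}}. \tag{A.4}$$

In particular $|r(u)|\le|e_u|$. With (2.7) and (A.2), this gives

$$\|u^+-\bar u\|_\infty\le C\big(\|u^+-\bar u\|_1+\|u-\bar u\|_1\big). \tag{A.5}$$

We need a criterion for regularity.

**(R)** If $u$ and $u^+$ are close and $e_{u^+}$ has at most one zero in $H$, then $u^+$ is regular.

Only the sets $E_1=\{x\in\omega_1:w(u^+)=1\}$ and $E_4=\{x\in\omega_4:w(u^+)=0\}$ have to be examined. On both we have $e_{u^+}=-d$, and therefore $-d''''=\nu(u^+-\bar u)$ a.e. Since $w$ is affine, (2.6) gives $u^+=w(u^+)$ in $\mathbb I_u$ and $u^+=Pw(u)$ elsewhere. Hence $u^+=1$ in $E_1$ and $u^+=0$ in $E_4$. It follows that $d''''=0$ a.e. in $E_1$ and $d''''=\nu d$ a.e. in $E_4$. The function $d$ is real analytic in $\omega_1$ and $\omega_4$, and it does not solve the respective equation identically. So both sets are null, and (R) is proved.

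*Step* 4. *One step from below $\bar u$.* Let $N(u)=\|u-\bar u\|_1$. Let $\mathcal N$ be the set of regular controls with $u\le\bar u$ and $0<N(u)\le b_1$, where $b_1$ is small.

For $u\in\mathcal N$, (A.2) shows that $-e_u$ is comparable to $N(u)$ in $H$. Thus $\mathbb I_u\subset\omega\setminus\omega_2$, $\lambda(u)<1$, and $\chi_uT$ has norm at most $\frac{33}{35}$ in $L^1(\omega)$. By the Neumann series,

$$h\ge0\quad\Longrightarrow\quad M_u^{-1}h\ge h\ \text{ and }\ \|M_u^{-1}h\|_1\le\tfrac{35}2\|h\|_1. \tag{A.6}$$

In particular $N(u^+)\le CN(u)$, so $u$ and $u^+$ are close if $b_1$ is small. By (A.4), $r(u)$ satisfies the hypotheses of (M). Therefore $e_{u^+}$ either has no zero in $H$ or is strictly decreasing in $H$. By (R), $u^+$ is regular.

A computation gives $4\le t\phi_i'(t)/\phi_i(t)\le8$. Consequently $\frac19t\phi_i(t)\le\int_0^t\phi_i\le t\phi_i(t)$, and multiplying the argument of $\phi_i^{-1}$ by a constant changes its value by at most a constant factor. With (A.4), we obtain

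$$C^{-1}N(u)\,\phi_i^{-1}(N(u))\le\|r_i\|_1\le CN(u)\,\phi_i^{-1}(N(u)),\qquad i=1,4 .$$

We have $\phi_4^{-1}(c)=c^{1/6}$. Since the exponent in $\phi_1$ takes each of the values $5$ and $7$ at points accumulating at zero, we can choose $b_1>a_1>b_2>\dots\to0$ with

$$\phi_1^{-1}(b_m)=b_m^{1/7},\qquad\phi_1^{-1}(a_m)=a_m^{1/5}.$$

For $b_1$ small, the ratio $\|r_1\|_1/\|r_4\|_1$ then exceeds $22$ when $N(u)=b_m$, and it is less than $1/22$ when $N(u)=a_m$. Now $e_{u^+}=TM_u^{-1}r_1-TM_u^{-1}r_4$ and $0.9\cdot22>1.1\cdot\frac{35}2$. Hence (A.2) and (A.6) yield

$$e_{u^+}>0\text{ in }H\ \text{ if }N(u)=b_m,\qquad e_{u^+}<0\text{ in }H\ \text{ if }N(u)=a_m. \tag{A.7}$$

*Step* 5. *The second step covers all scales.* An *$m$-path* is a continuous map from a compact interval into $\mathcal N$ along which $a_m\le N\le b_m$, with $N=b_m$ at one end and $N=a_m$ at the other. We claim that, for all $m$ and $m'$, every $m$-path has a subpath that two Newton steps map to an $m'$-path, both steps being taken at regular points with $\lambda<1$.

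Parametrize the path by $s\in[0,1]$, with $N=b_m$ at $s=0$. Let $\hat u(s)$ be the successor of its point with parameter $s$, and let $e_s=e_{\hat u(s)}$. By Step 4 and Lemma 2.5, the points $\hat u(s)$ are regular, and $\hat u(s)$ and $\lambda(\hat u(s))$ are continuous in $s$.

By (A.7), there is a first parameter $s_1>0$ with $e_{s_1}(0)=0$. By (M), $e_s>0$ in $\omega_1\cup\omega_2$ for all $s\le s_1$. Then (A.4) gives

$$r(\hat u(s))\le0\quad\text{for }0\le s\le s_1 .$$

At $s=0$ the inactive set is $\omega_2\cup\omega_4$ and the residual vanishes. Thus $\lambda(\hat u(0))<1$ and $\hat u(0)^+=\bar u$. At $s=s_1$ we have $e_s>0$ in $\omega_2$ and $e_s<0$ in $\omega_3$. Both intervals are then inactive, and $\lambda(\hat u(s_1))>1$ by (A.3).

Let $s_*\in(0,s_1)$ be the first parameter with $\lambda(\hat u(s_*))=1$, and set $u_*=\hat u(s_*)$. For $u=\hat u(s)$ with $s<s_*$, the positive semidefinite operator $\chi_uT\chi_u$ has norm $\lambda(u)<1$. Hence $M_u^{-1}=\sum_{i\ge0}(\chi_uT)^i$ preserves signs, and

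$$\hat u(s)^+\le\bar u\quad\text{for }0\le s<s_* .$$

Let us show that $u_*$ has no successor. By (A.3), $\mathbb I_{u_*}$ meets $\omega_3$, so $e_{s_*}(x_0)<0$ at some $x_0\in\omega_3$. By (M), $e_{s_*}\le e_{s_*}(x_0)<0$ in $\omega_4$, and therefore $r(u_*)\ne0$. Since $k>0$, the supremum defining $\lambda(u_*)=1$ is attained at some $z\ge0$, and $z=\chi_{u_*}Tz$. The function $\zeta=Tz$ is positive in $\omega$. For all $v\in L^2(\omega)$,

$$\int_\omega\zeta M_{u_*}v=\int_\omega\zeta v-\int_\omega zTv=0,\qquad\text{whereas}\quad\int_\omega\zeta\,r(u_*)<0 .$$

So (2.7) has no solution at $u_*$.

By Lemma 2.5 and (A.5), the continuous function $s\mapsto N(\hat u(s)^+)$ goes from $0$ to $+\infty$ on $[0,s_*)$. Hence there is a compact subinterval on which it stays in $[a_{m'},b_{m'}]$ and joins the two endpoints. On that subinterval $\hat u(s)^+$ is close and $e_{\hat u(s)^+}<0$ in $H$, so $\hat u(s)^+$ is regular by (R). This is the required $m'$-path.

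*Step* 6. *Proof of* (ii). Let $S_0=[a_{m_0}/|\omega|,\,b_{m_0}/|\omega|]$. For $s\in S_0$, the control $\bar u-s$ is regular. Indeed, $e_{\bar u-s}$ is negative and is a polynomial of degree four in each $\omega_i$, so it equals $-d$ only on a null set. Thus $s\mapsto\bar u-s$ is an $m_0$-path.

By Step 5, there are nonempty compact intervals $S_0\supset S_1\supset\cdots$ such that the iterate $u_{2j}$, as a function of $s\in S_j$, is an $m_j$-path, and all preceding steps are taken at regular points with $\lambda<1$. Any $s\in\bigcap_jS_j$ satisfies the first estimate in (ii). The second follows from (A.5) and $N(u_{2j+1})\le CN(u_{2j})$. ∎

*Remark* A.1. Add to the control region the interval $\omega_5=(8\ell,13\ell)$, take $\bar w=\frac54$ there, and define $\bar u$ and $g$ as before. Critical directions vanish in $\omega_5$, so (S) still holds. For close controls that agree with $\bar u$ in $\omega_5$, this interval stays active and the Newton step is unchanged.

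By (A.2), $w(0)=\bar w-T\bar u\le\frac54-\frac97<0$, so $u=0$ is now a second strict local minimizer. For $s<s_*$ close to $s_*$ in Step 5, we have $w(\hat u(s)^+)\le-1$ in the whole control region, and the next iterate is $0$. By Lemma 2.5, the same happens from all starting points near $\hat u(s)$. Since $m$ is arbitrary, every ball around $\bar u$ contains a nonempty open set from which the method reaches the other minimizer in two steps.
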